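# Computational Limits of Data-Driven Splits in Logistic Regression Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split logistic regression fits $G$ sparse models jointly and penalizes the genes they share, so that diversity comes from optimization instead of randomization. We study when an efficient algorithm can realize this advantage. On any standardized data set, one elastic net fit, either copied or split at random, guarantees an explicit value of the objective. We prove that this guarantee is exactly optimal in the worst case unless P = NP, when the lasso parameter is part of the input. For Gaussian designs it is also NP-hard to find disjoint, $\ell_1$-bounded models that explain appreciably more of the signal than a random split, even if $G$ disjoint Bayes-optimal models exist. Finally, we analyze a Gaussian block design in which half of the genes form $G$ hidden signatures of size $s$. Up to logarithmic factors, $s$ observations are necessary to beat a random split, and they suffice for the global minimizer when the signatures have little noise. An efficient algorithm succeeds with $s\min(G,s)$ observations. This larger sample size is necessary for low-degree polynomial estimators of the signatures, and for all efficient procedures under a stated sparse PCA hypothesis.

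*Keywords:* Approximation resistance; Diversity penalty; Multiplicity of good models; Random subspaces; Statistical-computational gap.

## 1 Introduction

Gene expression studies often admit several disjoint lists of genes that predict the outcome about equally well (Ein-Dor et al., 2005). A single sparse classifier reports only one of them. A randomized ensemble uses many genes, but its members are usually too weak to be read as explanations.

Christidis, Van Aelst and Zamar (2021) proposed split logistic regression to obtain members that are both diverse and individually accurate. Their method minimizes the total penalized loss of $G$ models plus a penalty on shared genes. Its premise is that a split learned from the data is better than a random one. However, the objective is not convex. Their consistency theorem concerns its global minimizer, whereas their algorithm finds a coordinatewise minimizer. Whether a good split can be found in practice was already asked by Christidis et al. (2020).

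We give three answers.

1. **The objective.** For standardized data, the optimum lies between two explicit elastic net values. The upper one is achieved by copying or randomly splitting a single fit. When the lasso parameter is part of the input, no efficient algorithm can guarantee any fixed part of the remaining gap unless P = NP (Proposition 1 and Theorem 1).
2. **Test accuracy.** For Gaussian designs, even exact knowledge of the population does not help. Among $\ell_1$-bounded models, it is NP-hard to distinguish $G$ disjoint Bayes-optimal models from a situation in which a random split is essentially the best (Theorem 2).
3. **The number of models.** In a block design with a uniformly random hidden partition, we determine up to logarithms the sample size needed to beat a random split, with and without a computational constraint (Theorem 3). The computational lower bound rests on a hypothesis. Its analogue for low-degree polynomials is unconditional (Proposition 2).

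These results concern the objective and the individual models. They do not say that accurate prediction is hard. In the block design the best classifier simply averages all genes, and the difficulty lies in finding the sparse explanations.

Section 2 reviews related work. Section 3 defines the objective and a baseline algorithm, and Section 4 shows that the baseline is optimal. Section 5 treats the block design and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Diverse Ensembles and Their Computation

### 2.1 Ensemble Methods

The random subspace method (Ho, 1998) assigns predictors to models at random. Such randomization acts like a ridge penalty (Wager, Wang and Liang, 2013; LeJeune, Javadi and Baraniuk, 2020), and Proposition 1 uses this idea.

Optimized splits were introduced for linear regression by Christidis et al. (2020). Christidis, Van Aelst and Zamar (2022) gave a version that bounds the number of models in which a gene may appear. To our knowledge, no approximation threshold or computational sample size threshold has been published for these methods.

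### 2.2 Computational Lower Bounds

For a single sparse model, hardness results include Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), Chen et al. (2017) and Lin, Mirrokni and Woodruff (2026). Relaxations with rounding are studied by Dong, Chen and Linderoth (2015) and Xie and Deng (2020). In that work the difficulty comes from a cardinality constraint or a concave penalty. Here each model is fitted by a convex program, and only the coupling is nonconvex.

Problems on which a random solution cannot be beaten go back to Håstad (2001). Random allocation is also optimal, in the value oracle model, for identical submodular utilities (Vondrák, 2008), but the accuracy of a gene set is not submodular. Our reduction encodes label cover by linear equations, as in Arora et al. (1997). It then uses the contrast between coordinate functions and linear functions with small coefficients, as in Guruswami et al. (2016).

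The block design is a negatively spiked covariance model. Evidence that a single negative spike is hard to detect was given by Bandeira, Kunisky and Wein (2020), Brennan and Bresler (2020), Buhai, Ding and Tiegel (2024) and Kelner et al. (2024). Bandeira et al. (2021) treat detection of a partition into a fixed number of classes. We let the number of classes grow and bound the test performance of the fitted models.

## 3 Split Logistic Regression and a Baseline Algorithm

Let $y_i\in\{0,1\}$, with both classes present. Let $X$ be an $n\times p$ matrix with rows $x_i$, whose columns $X_j$ have mean zero and mean square one. Write

$$
\mathcal V(\beta)=\min_{\beta_0}\frac1n\sum_{i=1}^n\Big\{\log\big(1+e^{\beta_0+x_i^T\beta}\big)-y_i(\beta_0+x_i^T\beta)\Big\}.
$$

For $B=(\beta^1,\dots,\beta^G)$, the split objective divided by $G$ is

$$
\mathcal J(B)=\frac1G\sum_{g=1}^G\Big\{\mathcal V(\beta^g)+\lambda_1\|\beta^g\|_1+\frac{\lambda_2}2\|\beta^g\|_2^2+\frac{\lambda_d}2\sum_{h\ne g}\sum_{j=1}^p|\beta_j^g||\beta_j^h|\Big\}. \tag{1}
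$$

Here $\lambda_1>0$, $\lambda_2\ge0$ and $0\le\lambda_d\le\infty$. The value $\lambda_d=\infty$ forces the models to be *disjoint*, meaning that their supports are disjoint.

We compare (1) with the elastic net values

$$
F(t)=\min_\beta\Big\{\mathcal V(\beta)+\lambda_1\|\beta\|_1+\frac t2\|\beta\|_2^2\Big\},
$$

which are nondecreasing in $t$. Define

$$
t(c)=\lambda_2+(G-1)\min\{\lambda_d,\lambda_2+c\},\qquad t_-=t(0),\qquad t_+=t(1/4).
$$

**Algorithm 1.**

1. Compute the elastic net solution $\hat\beta$ with ridge parameter $t_+$.
2. If $\lambda_d\le\lambda_2+1/4$, return $G$ copies of $\hat\beta$.
3. Otherwise assign each gene $j$ independently to a uniformly chosen model, with coefficient $G\hat\beta_j$.

**Proposition 1.** *For every standardized data set, the output $\hat B$ of Algorithm 1 satisfies*

$$
F(t_-)\le\min_B\mathcal J(B)\le\mathbb E\,\mathcal J(\hat B)\le F(t_+).
$$

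*A deterministic version of step 3, using $O(npG)$ operations, achieves the same upper bound.*

If $\lambda_d\le\lambda_2$, then $t_-=t_+$ and identical models are globally optimal. Otherwise the interval from $t_-=G\lambda_2$ to $t_+$ measures what a well-chosen split might gain. For disjoint lasso models, it runs from no ridge penalty to a ridge penalty of $(G-1)/4$.

## 4 Optimality of the Baseline

We specify matrix entries by their signs and their rational squares, as happens when rational data are standardized.

**Theorem 1.** *Fix $G\ge2$, $0\le\lambda_2<\lambda_d\le\infty$ and $t_-<t_1<t_2<t_+$. Given standardized data and $\lambda_1>0$, it is NP-hard to distinguish between the following cases.*

*(i) There are $G$ disjoint models with $\mathcal J(B)\le F(t_1)$.*

*(ii) Every $B$ has $\mathcal J(B)>F(t_2)$.*

*This remains true when $p$ is required to exceed any fixed power of $n$.*

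Thus $t_+$ is the exact threshold. The value $F(t_+)$ costs one convex fit. Unless P = NP, no efficient algorithm can guarantee $F(t_2)$ for a fixed $t_2<t_+$, even when the optimum is promised to be near the other end of the interval.

The instances in this proof have a weak signal. The next result holds at any signal strength and does not refer to a diversity penalty. Let $x\sim N(0,\Sigma)$ have unit variances, and let the log-odds of $y=1$ be $x^T\beta^*$. Put

$$
R^2(\beta)=\operatorname{Corr}^2(x^T\beta,x^T\beta^*),\qquad \kappa(\beta)=\frac{\|\beta\|_1}{(\beta^T\Sigma\beta)^{1/2}},
$$

with both set to zero for $\beta=0$. The test accuracy of a correctly oriented linear classifier increases with $R^2$, from chance at $0$ to the Bayes accuracy at $1$. The quantity $\kappa$ is the $\ell_1$ norm of the model after scaling its score to unit variance.

**Theorem 2.** *Fix $G\ge2$, $K\ge2$ and $\varepsilon>0$. Given $(\Sigma,\beta^*)$, it is NP-hard to distinguish between the following cases.*

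*(i) There are $G$ disjoint models with $R^2(\beta^g)=1$ and $\kappa(\beta^g)\le2\kappa(\beta^*)$.*

*(ii) For every $r\le G$, any $G$ models that have $\kappa(\beta^g)\le K\kappa(\beta^*)$ and use each gene at most $r$ times satisfy*

$$
\frac1G\sum_gR^2(\beta^g)\le\frac rG+\varepsilon .
$$

*On the hard instances, copying each coefficient of $\beta^*$ into $r$ randomly chosen models gives an average of exactly $r/G$.*

Observations can be simulated from $(\Sigma,\beta^*)$. Unless NP $\subseteq$ BPP, no learner with polynomial time and sample size can therefore beat the bound in (ii), under its restrictions, on all instances of type (i).

## 5 The Number of Models

The designs above are adversarial, so we now consider a random one. Fix $a\in(0,1/2)$ and put $\theta=1-a^2$. Partition $p=2Gs$ genes uniformly at random into *signatures* $S_1,\dots,S_G$ of size $s$ and a remainder $S_0$. Let $\Pi$ be the orthogonal projection onto the span of the $G+1$ indicator vectors. Given the partition, we observe $n$ independent copies of $(x,y)$, where

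$$
x=\sqrt{a/s}\;z\,\mathbf 1+e,\qquad z\sim N(0,1),\qquad e\sim N(0,I-\theta\Pi). \tag{2}
$$

Here $z$ and $e$ are independent, and the log-odds of $y=1$ given $(z,e)$ is $z$. Every gene carries the same weak signal, and the errors nearly cancel within a signature.

In this section intercepts are zero and $R^2(\beta)=\operatorname{Corr}^2(x^T\beta,z)$. A *procedure* knows $(a,s,G)$ and returns $G$ disjoint models, whose average $R^2$ we denote by $\bar R^2$.

The sum over a signature has $R^2=1/(1+a)$. A random split into equal groups with equal coefficients achieves at least

$$
R_0=\frac{2a}{1+2a}.
$$

The average of these random models is proportional to $\mathbf 1$, which is the Bayes direction because $\mathbf 1$ is an eigenvector of the covariance of $x$.

Our computational lower bound uses a testing problem with a single hidden set. We observe $m$ independent vectors in $\mathbb R^N$. Under $\mathbb P_0$ their law is $N(0,I)$. Under $\mathbb P_1$ a uniform $s$-subset $S$ is drawn once, and their law is

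$$
N(0,I-\theta w_Sw_S^T),\qquad w_S=\frac{\mathbf 1_S-(s/N)\mathbf 1}{\sqrt{s(1-s/N)}}. \tag{3}
$$

The *advantage* of a test is the difference between its two rejection probabilities. Algorithms may draw and manipulate real Gaussian variables.

**Hypothesis 1.** *If $s\to\infty$, $2s\le N\le s^{O(1)}$ and $m=o(\min\{N,s^2/\log^2N\})$, then every polynomial-time test for (3) has vanishing advantage.*

This is an analogue of the negative spike conjectures cited in Section 2.2, with a centered binary spike and a vanishing advantage. We do not prove it.

**Theorem 3.** *In model (2), let $G,s\to\infty$. There are constants $C_1,C_2$ for which the following hold.*

*(a) If $n=o(s\log G)$, every procedure has $\mathbb E\bar R^2\le R_0+o(1)$.*

*(b) Let $n/(s\log p)\to\infty$, $\lambda_1=C_1\sqrt{\log(np)/n}$, $\lambda_2=0$ and $\lambda_d=\infty$. With probability tending to one, every global minimizer of (1) has $\bar R^2\ge1-45a$.*

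*(c) If $n\ge C_2\,s\min(G,s)\log p$, a polynomial-time procedure recovers all signatures with probability tending to one.*

*(d) Assume Hypothesis 1 and $G\le s^{O(1)}$. If $n=o(s\min\{G,s/\log^2p\})$, every polynomial-time procedure has $\mathbb E\bar R^2\le R_0+o(1)$.*

For example, take $a=0.001$ and a sample size covered by both (b) and (d). The globally optimal models then explain on average more than 95% of the variance of $z$. Under Hypothesis 1, efficiently computed models explain at most about 0.2%.

We also prove a lower bound without the hypothesis, in the low-degree framework of Schramm and Wein (2022). Let $v_h=\mathbf 1_{S_h}/\sqrt s$, and let $M=\sum_{h\ge1}v_hv_h^T$ record which genes share a signature. Write $\mathbb E_G$ for model (2). Write $\mathbb E_{G-1}$ for the same model with one signature merged into the remainder.

**Proposition 2.** *Let $G,s\to\infty$, $N=(G+1)s$ and $D\ge1$. Suppose that $(n+D)(1/N+D/s^2)\to0$.*

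*(a) In problem (3) with $m=n$, every polynomial $f$ of degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le o(1)\operatorname{Var}_0(f)^{1/2}$.*

*(b) Suppose the entries of $\hat M$ are polynomials of degree at most $D$ in $X$, with coefficients that may depend on the labels. Then*

$$
\max_{G'\in\{G-1,G\}}\mathbb E_{G'}\|\hat M-M\|_F^2\ge(1-o(1))G .
$$

The bound in (b) is the error of the estimator $\hat M=0$.

## 6 Discussion and Future Directions

The existence of many disjoint accurate models does not imply that they can be found. In the worst case, the best efficient guarantee for the split objective is already given by identical or randomly split models.

The block design suggests a check on the size of an ensemble. Ignore logarithms, assume Hypothesis 1, and suppose $s\ll n\ll s^2$. Then efficient data-driven splitting is possible exactly when $G\lesssim n/s$, that is, when the signatures together contain no more genes than there are observations. The model is stylized, so this is no verdict on any particular data set. It does give a reason to compare fitted members with those of a random split on held-out data before interpreting their gene groups.

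Several questions remain open. Our worst-case reduction uses the $\ell_1$ norm and does not cover pure ridge ensembles. We do not know whether block coordinate descent succeeds at the sample size in Theorem 3(c). It would also be valuable to derive Hypothesis 1 from a standard worst-case assumption.

## Appendix

Appendix A analyzes the baseline. Appendix B proves the worst-case theorems, and Appendix C proves the results for the block design. The letter $C$ denotes a constant that may change from line to line.

## A Analysis of the Algorithm

For $b\in\mathbb R^G$, $\mu=\|b\|_1/G$ and $c\ge0$,

$$
\frac1G\Big\{(\lambda_2+c)\|b\|_2^2+\lambda_d\big(\|b\|_1^2-\|b\|_2^2\big)\Big\}\ge\{c+t(c)\}\mu^2. \tag{4}
$$

Indeed, the left side is affine in $\|b\|_2^2\in[G\mu^2,G^2\mu^2]$, and the right side is its smaller endpoint value. The case $\lambda_d=\infty$ follows by taking a limit.

Apply (4) with $c=0$ to each gene, and use the convexity of $\mathcal V$ and of the absolute value. This bounds $\mathcal J(B)$ below by the elastic net objective with parameter $t_-$ at the average model. Hence $\mathcal J(B)\ge F(t_-)$.

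In step 2 of the algorithm, substitution gives $\mathcal J=F(t_+)$.

In step 3 the models are disjoint and average to $\hat\beta$. Their average penalty is $\lambda_1\|\hat\beta\|_1+G\lambda_2\|\hat\beta\|_2^2/2$. Give every model the intercept of $\hat\beta$ and expand the loss, whose second derivative is at most $1/4$. The linear terms cancel, so

$$
\frac1G\sum_g\mathcal V(\beta^g)\le\mathcal V(\hat\beta)+\frac1{8Gn}\sum_g\|X(\beta^g-\hat\beta)\|_2^2 .
$$

The last term has expectation $(G-1)\|\hat\beta\|_2^2/8$. Adding the penalties gives $F(t_+)$.

To remove the randomness, process the genes in order. Let $\Delta_g$ be the contribution of the processed genes to $X(\beta^g-\hat\beta)$. Since $\sum_g\Delta_g=0$, some $g$ has $\hat\beta_jX_j^T\Delta_g\le0$. Assigning gene $j$ to that model increases $\sum_g\|\Delta_g\|_2^2$ by at most $G(G-1)n\hat\beta_j^2$. This gives the same bound and proves Proposition 1. ∎

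## B Worst-Case Designs

### B.1 Preliminaries

A label cover instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:[L]\to[L]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$.

We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For every $\delta>0$ there is an $L$ such that it is NP-hard to distinguish *satisfiable* instances, where some labeling satisfies every edge, from *$\delta$-unsatisfiable* instances, where every labeling satisfies at most a fraction $\delta$.

We may assume $|U|=|V|=N_0$, with common degree $d$. To arrange this, take $|V|$ copies of each $u$ and $|U|$ copies of each $v$, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction is unchanged.

### B.2 The Design

**Lemma 1.** *Fix $G\ge2$, $K\ge1$ and a rational $\varepsilon\in(0,1)$. There is a $\delta>0$ with the following property. From a label cover instance with fixed $L$, one can construct in polynomial time a matrix $A$ with unit-norm columns and a set $\mathcal M$ of $P$ orthonormal columns, where $P$ exceeds any prescribed constant. With $\beta^0=\mathbf 1_{\mathcal M}$ and $Q(\beta)=\|A(\beta-\beta^0)\|_2^2$:*

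*(a) There are linear forms $\psi_j$ with $\sum_{j\in\mathcal M}\psi_j=0$ and*

$$
Q(\beta)\ge\sum_{j\in\mathcal M}\{\beta_j-1-\psi_j(\beta)\}^2 .
$$

*(b) If the instance is satisfiable, there are disjoint $b^1,\dots,b^G$ with $Ab^g=A\beta^0$. Each $b^g$ equals $G$ on $P/G$ genes of $\mathcal M$ and vanishes on the rest of $\mathcal M$. It has $\varepsilon P$ further nonzero entries, all in $(0,2]$.*

*(c) If the instance is $\delta$-unsatisfiable, every $\beta$ with $\|\beta\|_1\le KP$ and $Q(\beta)\le KP$ has $|\psi_j(\beta)|\le\varepsilon$ for all but $\varepsilon P$ genes of $\mathcal M$.*

*Proof.* Put $K'=2K/\varepsilon$. Choose $\zeta\in(0,1)$ with

$$
2\zeta+K'\sqrt\zeta+G\sqrt\zeta/\varepsilon^2\le\varepsilon,
$$

and set $\delta=\zeta^3/(2K')$. Let $k$ be a sufficiently large multiple of $G^L$, polynomial in the size of the instance, such that $q=\varepsilon k/2$ is an integer.

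*Construction.* Each $u\in U$ receives $k$ genes. These form $\mathcal M$, so $P=N_0k$. Each such gene $j$ has a type $\omega(j)\in[G]^L$, and all types are equally frequent among the genes of $u$.

Each triple $(o,l,g)\in(U\cup V)\times[L]\times[G]$ receives $q$ auxiliary genes. Let $\alpha_{o,l,g}$ be the sum of their coefficients, divided by $q$ if $o\in V$ and by $q\sigma$ if $o\in U$. Here $\sigma^2=1+k(G-1)/q^2$, so $1\le\sigma\le2$ for large $k$. For a gene $j$ of $u$, define

$$
\psi_j(\beta)=\sum_{l,g}\alpha_{u,l,g}\big(G\,\mathbb I\{\omega_l(j)=g\}-1\big).
$$

The coordinates of $A\beta$ are the numbers $\beta_j-\psi_j(\beta)$ for $j\in\mathcal M$, together with

$$
\frac q{\sqrt d}\Big(\alpha_{u,l,g}-\sum_{l':\,\pi_e(l')=l}\alpha_{v,l',g}\Big),\qquad e=(u,v)\in E,\ l\in[L],\ g\in[G]. \tag{5}
$$

The columns in $\mathcal M$ are distinct coordinate vectors. Each auxiliary gene occurs in exactly $d$ rows of (5). Its squared column norm is therefore $1$ on the side $V$, and $\{1+k(G-1)/q^2\}/\sigma^2=1$ on the side $U$. The forms $\psi_j$ sum to zero over the genes of each $u$, and $\psi_j(\beta^0)=0$. This proves (a).

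*Satisfiable instances.* Let $\ell$ satisfy every edge. In $b^g$, set $\alpha_{o,\ell(o),g}=1$ for each vertex $o$, using coefficients $1$ or $\sigma$, and set all other auxiliary coefficients to zero. This uses $2N_0q=\varepsilon P$ genes and makes (5) vanish.

For a gene $j$ of $u$, set $b_j^g=G\,\mathbb I\{\omega_{\ell(u)}(j)=g\}$. Then $b_j^g-\psi_j(b^g)=1$. The supports for different $g$ are disjoint, which proves (b).

*Unsatisfiable instances.* The assumptions in (c) give $\|\alpha\|_1\le KP/q=K'N_0$. They also bound the square of each bracket in (5) by $dKP/q^2=4dKN_0/(\varepsilon^2k)$. For large $k$, each bracket is thus at most $\zeta/2$ in absolute value.

Write $\alpha_o$ for the entries belonging to vertex $o$. Suppose that more than $2\zeta N_0$ vertices $u\in U$ have $\|\alpha_u\|_\infty\ge\zeta$. Label each of them by an $l$ with $|\alpha_{u,l,g}|\ge\zeta$ for some $g$. Label each $v$ at random, choosing $l'$ with probability proportional to $\sum_g|\alpha_{v,l',g}|$. Any remaining labels are arbitrary.

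At most $\zeta N_0$ vertices $v$ have $\|\alpha_v\|_1>K'/\zeta$. By regularity, more than a fraction $\zeta$ of the edges join one of the chosen $u$ to a $v$ with $\|\alpha_v\|_1\le K'/\zeta$. On such an edge, (5) gives $\sum_{\pi_e(l')=l}|\alpha_{v,l',g}|\ge\zeta/2$. The edge is therefore satisfied with probability at least $\zeta^2/(2K')$. The expected satisfied fraction exceeds $\delta$, a contradiction.

By this and Markov's inequality, all but a fraction $2\zeta+K'\sqrt\zeta$ of the vertices $u$ have $\|\alpha_u\|_\infty<\zeta$ and $\|\alpha_u\|_1\le\zeta^{-1/2}$. The coordinates of a uniform type are independent, so for such a vertex

$$
\frac1k\sum_{j\text{ of }u}\psi_j(\beta)^2=\sum_l\operatorname{Var}\big(G\alpha_{u,l,\omega_l}\big)\le G\|\alpha_u\|_2^2\le G\sqrt\zeta .
$$

Chebyshev's inequality and the choice of $\zeta$ give (c). ∎

The proof is unchanged if we append further copies of an auxiliary column and include their coefficients in the corresponding sum.

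### B.3 Proof of Theorem 1

Apply Lemma 1 with $K=8G$ and a small $\varepsilon$.

*The data.* Let $A$ have rows $A_1,\dots,A_{n_0}$. Put

$$
x_i=\sqrt{n_0}A_i,\qquad T=\lceil KP\sqrt{n_0}\rceil,\qquad \tau=T^{-2},\qquad \lambda_1=\tau/8 .
$$

Take $T^3$ copies of each $x_i$. Give label 1 to a fraction $\pi_i$ of them, where $|\pi_i-1/2-\tau x_i^T\beta^0/4|\le T^{-3}$. For every observation $(x,y)$, also include $(-x,1-y)$.

The data are standardized and of polynomial size. The loss is even and convex in the intercept, so the optimal intercept is zero. Copies of an auxiliary column make $p$ as large as required without changing $n$.

*A quadratic approximation.* We have

$$
\mathcal V(\tau\beta)=\log2+\frac1{n_0}\sum_i\Big\{\log\cosh(\tau x_i^T\beta/2)-(\pi_i-\tfrac12)\tau x_i^T\beta\Big\}.
$$

Define the increasing function $\Phi(v)=\tau^{-2}(v-\log2)+P/8$. If $\|\beta\|_1\le KP$, then $|x_i^T\beta|\le T$. Since $|\log\cosh u-u^2/2|\le u^4/12$ and $Q(0)=P$,

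$$
\big|\Phi(\mathcal V(\tau\beta))-Q(\beta)/8\big|\le2\qquad\text{whenever }\|\beta\|_1\le KP. \tag{6}
$$

The binary entropy of $\pi$ is at least $\log2-4(\pi-1/2)^2$. Hence $\mathcal V\ge\log2-\tau^2P$ everywhere.

Let $\tau B$ minimize $\mathcal J$. Since $\mathcal J(\tau B)\le\log 2$, each model has $\|\beta^g\|_1\le8GP$ and $\mathcal V(\tau\beta^g)\le\log2+(G-1)\tau^2P$. By (6), it also has $Q(\beta^g)\le KP$. Likewise, every elastic net solution $\tau\beta$ has $\|\beta\|_1\le8P$.

*The elastic net values.* Let

$$
f(t)=\min_{b\in\mathbb R}\Big\{\frac{(b-1)^2}8+\frac{|b|}8+\frac{tb^2}2\Big\}=\frac18-\frac1{32(1+4t)} .
$$

This function is strictly increasing, and its minimizer $b_t$ lies in $(0,1/2]$. Lemma 1(a) and Jensen's inequality over $\mathcal M$ give

$$
Q(\beta)/8+\|\beta\|_1/8+t\|\beta\|_2^2/2\ge Pf(t),
$$

with equality at $b_t\beta^0$. Therefore

$$
|\Phi(F(t))-Pf(t)|\le2. \tag{7}
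$$

*Satisfiable instances.* Take $\beta^g=b_{t_-}b^g$. These models are disjoint and have $Q(\beta^g)=P(b_{t_-}-1)^2$. Since $t_-=G\lambda_2$, Lemma 1(b) gives

$$
\Phi(\mathcal J(\tau B))\le Pf(t_-)+(1+\lambda_2)\varepsilon P+2. \tag{8}
$$

*Unsatisfiable instances.* Let $\tau B$ be a minimizer. By Lemma 1(c), at least $(1-G\varepsilon)P$ genes of $\mathcal M$ have $|\psi_j(\beta^g)|\le\varepsilon$ for all $g$. Fix such a gene, with coefficients $b\in\mathbb R^G$ and $\mu=\|b\|_1/G$. Inequality (4) with $c=1/4$ yields

$$
\frac{\|b-\mathbf 1\|_2^2}{8G}+\frac\mu8+\frac{\lambda_2\|b\|_2^2+\lambda_d(\|b\|_1^2-\|b\|_2^2)}{2G}\ge\frac{(\mu-1)^2}8+\frac\mu8+\frac{t_+\mu^2}2\ge f(t_+).
$$

Also $(u-\psi)^2\ge(1-\varepsilon)u^2-\varepsilon$ whenever $|\psi|\le\varepsilon$. Apply (6) and Lemma 1(a), and discard the nonnegative contributions of all other genes. This gives

$$
\Phi(\mathcal J(\tau B))\ge Pf(t_+)-G\varepsilon P-2. \tag{9}
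$$

For small $\varepsilon$ and large $P$, (7) and (8) give case (i), while (7) and (9) give case (ii). ∎

### B.4 Proof of Theorem 2

Apply Lemma 1 with a rational accuracy $\varepsilon'\le\min(\varepsilon,1)/3$. Take $\Sigma=A^TA$, and let $\beta^*$ be any positive multiple of $\beta^0$. Then $\kappa(\beta^*)=\sqrt P$, and Lemma 1(b) gives case (i) for satisfiable instances.

For an unsatisfiable instance, let $\kappa(\beta)\le K\sqrt P$, and let $k_\beta$ be the number of genes of $\mathcal M$ used by $\beta$. Replace $\beta$ by its multiple that minimizes $Q$. Then $Q(\beta)=P(1-R^2)$ and $\|A\beta\|_2\le\sqrt P$, so $\|\beta\|_1\le KP$. Parts (a) and (c) of the lemma, applied to the unused genes, give

$$
Q(\beta)\ge(1-\varepsilon')^2(P-k_\beta-\varepsilon'P).
$$

Thus $R^2\le k_\beta/P+3\varepsilon'$. The numbers $k_{\beta^g}$ sum to at most $rP$, which gives (ii).

Finally, the genes of $\mathcal M$ are uncorrelated. Restricting $\beta^*$ to $k$ of them gives $R^2=k/P$, which proves the last assertion. ∎

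## C The Block Design

### C.1 Preliminaries

Let $N=(G+1)s$. Let $\Lambda_S$ be the likelihood ratio of $m$ observations from (3) against $\mathbb P_0$, and let $\Lambda=\mathbb E_S\Lambda_S$. For independent uniform sets $S,S'$, put

$$
O=|S\cap S'|,\qquad \rho=w_S^Tw_{S'}=\frac{O-s^2/N}{s(1-s/N)} .
$$

Gaussian integration gives

$$
\mathbb E_0\Lambda_S\Lambda_{S'}=(1-\theta^2\rho^2)^{-m/2}. \tag{10}
$$

The function $\Lambda_S$ depends only on the projections of the observations on $w_S$. The inner product of the Hermite components of degree $k$ of $\Lambda_S$ and $\Lambda_{S'}$ is therefore a constant times $\rho^k$. Comparing coefficients in (10), as in Bandeira, Kunisky and Wein (2020), gives

$$
\mathbb E_0\Lambda_S^{\le D}\Lambda_{S'}^{\le D}=\mathcal K(\rho):=\sum_{0\le k\le D/2}\binom{m/2+k-1}{k}(\theta\rho)^{2k}. \tag{11}
$$

The superscript denotes projection onto polynomials of degree at most $D$.

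Expectations of convex functions of the hypergeometric variable $O$ are bounded by those of a Binomial$(s,s/N)$ variable (Hoeffding, 1963, Theorem 4). Bernstein's inequality therefore gives

$$
\|O-s^2/N\|_{L^q}\le C\big(\sqrt{qs^2/N}+q\big),\qquad q\ge2. \tag{12}
$$

The Kearns–Saul inequality states that a centered Bernoulli$(\pi)$ variable is sub-Gaussian with variance parameter $(1-2\pi)/[2\log\{(1-\pi)/\pi\}]$ (Berend and Kontorovich, 2013). With $\pi=1/(G+1)$, it follows that $\rho$ is sub-Gaussian with variance parameter at most $2/(s\log G)$.

### C.2 From One Signature to Many

**Lemma 2.** *Fix $\varepsilon>0$ and let $G\to\infty$. A procedure with $\mathbb E\bar R^2\ge R_0+\varepsilon$ yields a test for (3) with $m=n+O(\log G)$ and advantage at least $\varepsilon^4/1024-o(1)$. The test calls the procedure once and otherwise runs in polynomial time.*

*Proof.* The idea is to hide the unknown set among $G-1$ signatures of our own.

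*Embedding.* Partition $[p]$ uniformly into $S_1,\dots,S_{G-1}$ of size $s$ and a set $\mathcal T$ of size $N$. Let $\Pi'$ project onto the span of their indicators. Place each of the first $n$ test vectors on $\mathcal T$, and fill the other coordinates with independent standard Gaussians. Multiply by $I-(1-a)\Pi'$ to obtain $e$, and then generate $z$, $x$ and $y$ as in (2).

Under $\mathbb P_0$, the covariance of $e$ is $I-\theta\Pi'$. This is the model with $G-1$ signatures. Under $\mathbb P_1$, it is $I-\theta(\Pi'+w_Sw_S^T)$, because $\Pi'w_S=0$. This is exactly model (2), with $S_G=S$ and $S_0=\mathcal T\setminus S$.

*Many signatures are found.* Work under $\mathbb P_1$ and run the procedure. Scale its nonzero models to unit Euclidean norm. Put $k_g=\|\beta^g\|_0/s$ and $\gamma=\varepsilon/4$. By disjointness, the average of the $k_g$ is at most $2$.

If $\|\Pi\beta^g\|_2^2\le\gamma$, the Cauchy–Schwarz inequality gives

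$$
R^2(\beta^g)\le\frac{ak_g}{ak_g+1-\gamma}\le\frac{ak_g}{ak_g+1}+\gamma .
$$

Call $g$ *aligned* if $k_g\le1/\gamma$ and $\|\Pi\beta^g\|_2^2>\gamma$. At most a fraction $2\gamma$ of the models have $k_g>1/\gamma$. By concavity, $\bar R^2$ is at most $R_0+3\gamma$ plus the aligned fraction. The expected aligned fraction is thus at least $\gamma$.

Fix an aligned model $\beta$. The contribution of block $S_h$ to $\|\Pi\beta\|_2^2$ is at most $\|\beta_{S_h}\|_2^2$ times the fraction of $S_h$ used by $\beta$. Blocks for which this fraction is at most $\gamma/2$ contribute at most $\gamma/2$ in total, and they include $S_0$ once $G\ge2/\gamma^2$. There are at most $2/\gamma^2$ other blocks. Hence some $h\ge1$ has

$$
(v_h^T\beta)^2\ge\gamma^3/4. \tag{13}
$$

Call signature $h$ *found* if (13) holds for some model with $k_g\le1/\gamma$. The nonzero models are orthonormal, so at most $4/\gamma^3$ of them satisfy (13) for a given $h$. The expected number of signatures found is therefore at least $G\gamma^4/4$. The law of the data is invariant under relabeling the signatures, so $S_G$ is found with probability at least $\gamma^4/4$.

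*The test.* Let $u_g$ be the restriction of $\beta^g$ to $\mathcal T$, scaled to unit norm, and ignore zero restrictions. If model $g$ finds $S_G$, then $\|\beta^g\|_1\le\sqrt{s/\gamma}$ gives

$$
|u_g^Tw_S|\ge\frac{\gamma^{3/2}}2-\frac1{(G+1)\sqrt\gamma}.
$$

For large $G$, this implies $(u_g^Tw_S)^2\ge\eta:=\gamma^3/16$.

Project $\lceil C_\varepsilon\log G\rceil$ unused test vectors on each $u_g$. Reject if some mean square is below $1-\theta\eta/2$. Under $\mathbb P_0$ every projection has variance one. Chi-square tail bounds and a union bound then give rejection probability $o(1)$, for $C_\varepsilon$ large enough. Under $\mathbb P_1$, when $S_G$ is found, some projection has variance at most $1-\theta\eta$ and the test rejects with probability $1-o(1)$. ∎

### C.3 Proof of Theorem 3

*Parts (a) and (d).* If $m=o(s\log G)$, then (10) and the sub-Gaussian bound on $\rho$ give

$$
\mathbb E_0\Lambda^2\le\mathbb E\exp\Big\{\frac{m\rho^2}{2(1-\theta^2)}\Big\}\longrightarrow1 .
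$$

Every test then has vanishing advantage, and Lemma 2 gives (a). Under the conditions of (d), $m=n+O(\log G)$ lies in the range of Hypothesis 1, and Lemma 2 gives (d).

*Part (b).* Let $\mathcal V_\infty$ be the population loss given the partition, and put

$$
Z_r=\sup_{\|\beta\|_1\le r}|\mathcal V(\beta)-\mathcal V_\infty(\beta)|.
$$

The loss is 1-Lipschitz and equals $\log 2$ at zero. For $q=\log(np)$ and independent signs $\epsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

$$
\|Z_r\|_{L^q}\le4r\Big\|\max_j\Big|\frac1n\sum_i\epsilon_ix_{ij}\Big|\Big\|_{L^q}\le Cr\sqrt{q/n}.
$$

Apply Markov's inequality at the dyadic radii between $1$ and $2\sqrt n$. For $C_1$ large enough, with probability tending to one,

$$
|\mathcal V(\beta)-\mathcal V_\infty(\beta)|\le\lambda_1\max(1,\|\beta\|_1)\qquad\text{for all }\|\beta\|_1\le\sqrt n. \tag{14}
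$$

Replacing a model by zero shows that each member of a minimizer has $\|\hat\beta^g\|_1\le(\log2)/\lambda_1\le\sqrt n$.

Let $\varphi(u)=\log(1+e^u)$ and $\Delta=x^T\beta-z$. The excess loss over the score $z$ is

$$
\mathcal E(\beta)=\mathbb E\{\varphi(z+\Delta)-\varphi(z)-\varphi'(z)\Delta\}.
$$

The disjoint models $v_g/\sqrt a$ have $\ell_1$ norm $\sqrt{s/a}$ and $\mathbb E\Delta^2=a$. Their excess loss is therefore at most $a/8$. Comparing the minimizer with them through (14) gives

$$
\frac1G\sum_g\mathcal E(\hat\beta^g)\le\frac a8+3\lambda_1\sqrt{s/a}=\frac a8+o(1).
$$

For any $\beta$, the variable $\Delta$ is centered Gaussian with variance at least $\nu^2:=1-R^2(\beta)$. The event $\{|\Delta|\ge\nu/2,\ |z|\le2\}$ thus has probability at least $1/2$. On this event, the integrand in $\mathcal E$ is at least $\varphi''(3)\nu^2/8$. Since $\varphi''(3)>0.0451$, we obtain $1-R^2(\beta)\le355\,\mathcal E(\beta)$. As $355/8<45$, this proves (b).

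*Part (c).* Suppose first that $s\le G$. Bernstein's inequality bounds all errors in the sample covariance by $C\sqrt{\log p/n}\le\theta/(8s)$, with probability tending to one. For $j\ne k$, the quantity $a/s-\operatorname{Cov}(x_j,x_k)$ equals $\theta/s$ within a signature and is at most $\theta/(2s)$ otherwise. Thresholding at $3\theta/(4s)$ recovers the signatures.

For $G<s$ we use the projection method of McSherry (2001). Put $H=I-\mathbf 1\mathbf 1^T/p$ and $\Pi_0=H\Pi$, a projection of rank $G$. Then $Hx$ has covariance $H-\theta\Pi_0$. The sample covariances of the two halves of the data give independent unbiased estimates

$$
W_i=(H-H\hat\Sigma_iH)/\theta,\qquad i=1,2,
$$

of $\Pi_0$. Let $\hat\Pi$ project onto the top $G$ eigenvectors of $W_1$.

With probability tending to one, $\|W_1-\Pi_0\|_{\rm op}\le C\sqrt{p/n}$ (Vershynin, 2018, Theorem 4.6.1). Weyl's inequality then gives $\|(I-\hat\Pi)\Pi_0\|_{\rm op}\le C\sqrt{p/n}$. Conditionally on $\hat\Pi$, apply Bernstein's inequality to the inner products of each column of $W_2-\Pi_0$ with an orthonormal basis of the range of $\hat\Pi$. Each column of $\Pi_0$ has norm at most $s^{-1/2}$, so every column of $\hat\Pi W_2-\Pi_0$ has norm at most

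$$
C\sqrt{G\log p/n}+C\sqrt{p/(ns)}<\frac1{4\sqrt s},
$$

with probability tending to one. The columns of $\Pi_0$ coincide within blocks and are at least $s^{-1/2}$ apart between blocks. Joining genes whose estimated columns are within $1/(2\sqrt s)$ recovers the partition. ∎

### C.4 Proof of Proposition 2

Take $m=n$. The binomial coefficient in (11) is at most $\{e(n+D)/k\}^k$ for $k\ge1$. By (12),

$$
\|\mathcal K(\rho)-1\|_{L^2}\le\sum_{k\ge1}\big\{C(n+D)(1/N+D/s^2)\big\}^k\longrightarrow0. \tag{15}
$$

Hence $\mathbb E_0(\Lambda^{\le D}-1)^2=\mathbb E\mathcal K(\rho)-1\to0$. Part (a) follows from the Cauchy–Schwarz inequality.

For (b), we may assume $\mathbb E_{G-1}\|\hat M-M\|_F^2\le G$, so that $\mathbb E_{G-1}\|\hat M\|_F^2\le4G$. Use the embedding of Lemma 2. Given the auxiliary randomness, $\hat M$ is a polynomial of degree at most $D$ in the test vectors. Symmetry of the signatures, (11) and the Cauchy–Schwarz inequality give

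$$
\mathbb E_G\langle\hat M,M\rangle=G\,\mathbb E_{G-1}\Big\langle\hat M,\ \mathbb E_S\big[s^{-1}\mathbf 1_S\mathbf 1_S^T\Lambda_S^{\le D}\big]\Big\rangle\le2G^{3/2}\Big(\mathbb E\big[(O/s)^2\mathcal K(\rho)\big]\Big)^{1/2}.
$$

Let $O^*$ be one plus the overlap of two uniform $(s-1)$-subsets of $[N-1]$, and let $\rho^*$ be the corresponding value of $\rho$. Conditioning on a common element gives $\mathbb E[O\,g(O)]=(s^2/N)\,\mathbb E g(O^*)$ for every function $g$. The mean of $O^*$ is within one of $s^2/N$, so (12) and (15) also hold for $O^*$ and $\rho^*$. Therefore

$$
\mathbb E\big[(O/s)^2\mathcal K(\rho)\big]\le\frac sN\,\|O^*/s\|_{L^2}\,\|\mathcal K(\rho^*)\|_{L^2}=o(1/G).
$$

It follows that $\mathbb E_G\langle\hat M,M\rangle\le o(G)$. Since $\|M\|_F^2=G$ in model (2), we conclude that $\mathbb E_G\|\hat M-M\|_F^2\ge G-o(G)$. ∎

## References

Arora, S., L. Babai, J. Stern and Z. Sweedyk (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54.

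Arora, S., C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

Bandeira, A., J. Banks, D. Kunisky, C. Moore and A. Wein (2021). Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*.

Bandeira, A., D. Kunisky and A. Wein (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

Berend, D. and A. Kontorovich (2013). On the concentration of the missing mass. *Electron. Commun. Probab.* 18.

Brennan, M. and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Buhai, R.-D., J. Ding and S. Tiegel (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chen, Y., D. Ge, M. Wang, Z. Wang, Y. Ye and H. Yin (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*.

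Christidis, A.-A., L. Lakshmanan, E. Smucler and R. Zamar (2020). Split regularized regression. *Technometrics* 62.

Christidis, A.-A., S. Van Aelst and R. Zamar (2021). Data-driven logistic regression ensembles with applications in genomics. arXiv:2102.08591.

Christidis, A.-A., S. Van Aelst and R. Zamar (2022). Multi-model subset selection. arXiv:2204.08100.

Dong, H., K. Chen and J. Linderoth (2015). Regularization vs. relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083.

Ein-Dor, L., I. Kela, G. Getz, D. Givol and E. Domany (2005). Outcome signature genes in breast cancer: is there a unique set? *Bioinformatics* 21.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45.

Foster, D., H. Karloff and J. Thaler (2015). Variable selection is hard. *COLT*.

Guruswami, V., P. Raghavendra, R. Saket and Y. Wu (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.

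Håstad, J. (2001). Some optimal inapproximability results. *J. ACM* 48.

Ho, T. K. (1998). The random subspace method for constructing decision forests. *IEEE Trans. Pattern Anal. Mach. Intell.* 20.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Kelner, J., F. Koehler, R. Meka and D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

LeJeune, D., H. Javadi and R. Baraniuk (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

Lin, H., V. Mirrokni and D. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

McSherry, F. (2001). Spectral partitioning of random graphs. *FOCS*.

Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.

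Schramm, T. and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vondrák, J. (2008). Optimal approximation for the submodular welfare problem in the value oracle model. *STOC*.

Wager, S., S. Wang and P. Liang (2013). Dropout training as adaptive regularization. *NeurIPS*.

Xie, W. and X. Deng (2020). Scalable algorithms for the sparse ridge regression. arXiv:1806.03756.

Zhang, Y., M. Wainwright and M. Jordan (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
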